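# No Computable Size of Training Worlds Guarantees that Plans Generalize in Relational MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A class-based value function for a relational MDP can be computed on small worlds and then used to act in large ones. We ask how large the training worlds must be for this to be safe, and show that no computable size is enough. For every computable function $g$ we construct a deterministic relational MDP $\mathcal R$, with one class and one-to-one links, in which a four-parameter value function is exactly optimal on every world with at most $g(\mathcal R)$ objects. This function is also the unique solution of the class-based linear program. Yet in some larger worlds its greedy plan earns an arbitrarily small fraction of the optimal return. The construction needs many links, local states and actions, and transitions that depend on the actions of linked objects. It rests on the undecidability of subgroup tests and on a new way of turning such tests into coordination problems. Two links already give a smaller, computable loss. In contrast, for single-object subfunctions we give explicit sufficient sizes when there is one link, or when the new world has low treewidth.

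## 1 Introduction

Planning is expensive in environments with many objects, so it is attractive to plan in small environments and reuse the result. Guestrin, Koller, Gearhart and Kanodia [7] (GKGK hereafter) introduced *relational MDPs* (RMDPs) for this purpose. They give each class of objects one value subfunction, fit the subfunctions by linear programming, and act greedily in a new world. In their war game experiments, a function fitted with two peasants successfully controls nine.

Their sampling theorem does not address this use of the method. It concerns an average over a fixed distribution of worlds, in which large worlds are exponentially rare. It is natural to hope for a second theorem, saying that a value function that works on all worlds up to some size must also work on larger ones.

Consider the most favorable case. A designer has a model of identical workers, each interacting with a fixed number of others on a job that lasts three steps. She checks every state of every world with at most $N$ workers, and finds that her class-based function equals the optimal value function. There is no sampling error and no approximation error. How large must $N$ be before she can trust the plan?

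We show that she cannot compute such an $N$ from the model. For any computable choice, there is a model that passes her check, although in some larger worlds the plan forfeits almost all of the attainable return. Larger local scopes and locally defined subclasses do not help, if they fit the training worlds exactly.

Our starting point is a theorem of Bowen, Chapman, Lubotzky and Vidick [2; 3] about tests on permutations. Its closest known consequence is that the size of a graph needed to approximate given neighborhood statistics has no computable bound [12]. For planning we need considerably more: *every* object must succeed in *every* small world, and almost none may succeed in some large world. We obtain this from an expansion lemma for the views that objects have of their surroundings.

We also locate two boundaries of the phenomenon. It occurs with two links but not with one, and a large loss requires worlds of large treewidth.

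## 2 Relational MDPs and Exact Value Functions

We use a special case of the GKGK model. There is one class, with finite sets of local states and local actions, and there are $l$ single-valued links. All links are *one-to-one*, like the "buddy" ring of GKGK. A *world* $\omega$ is thus a finite nonempty set of objects, with a permutation $o\mapsto o.L$ for each link $L$.

The *link graph* joins $o$ to each $o.L$. It has degree at most $2l$, and distances refer to this undirected graph. A *completion* of a set $U$ of objects is a world on $U$, obtained by keeping the links inside $U$ and extending each to a permutation.

All objects act at every step. As in Eq. (1) of [7], the next state of $o$ depends on the states and actions of $o$ and of the objects $o.L$. The reward is a sum of terms $R(s_o,a_o)$, and the discount is $\gamma\in(0,1)$.

Except in Sec. 5, a *class-based value function* has the simplest form, $\mathcal V_\omega(\boldsymbol s)=\sum_o \mathcal V(s_o)$. Its *backup* is

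$$\mathcal Q_\omega(\boldsymbol s,\boldsymbol a)=\sum_o\Big(R(s_o,a_o)+\gamma\, E[\mathcal V(s'_o)\mid \boldsymbol s,\boldsymbol a]\Big).$$

A *greedy plan* always takes an action that maximizes the backup. We call $\mathcal V$ *exact* on $\omega$ if $\mathcal V_\omega$ equals the optimal value function $\mathcal V^*_\omega$. Equivalently, $\mathcal V_\omega(\boldsymbol s)=\max_{\boldsymbol a}\mathcal Q_\omega(\boldsymbol s,\boldsymbol a)$ for all $\boldsymbol s$. In that case every greedy plan is optimal in $\omega$. Exactness is preserved under disjoint unions of worlds.

For a set $\mathcal D$ of worlds, the linear program (LP) of GKGK is:

$$\begin{array}{ll}\text{Minimize:}&\sum_{\omega\in\mathcal D}\sum_{\boldsymbol s}\alpha(\omega,\boldsymbol s)\,\mathcal V_\omega(\boldsymbol s);\\ \text{Subject to:}&\mathcal V_\omega(\boldsymbol s)\ge \mathcal Q_\omega(\boldsymbol s,\boldsymbol a)\quad\forall\omega\in\mathcal D,\ \boldsymbol s,\ \boldsymbol a.\end{array}\tag{1}$$

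Here $\alpha$ is a strictly positive distribution under which the expected number of objects is finite. As usual, the constraints imply $\mathcal V_\omega\ge\mathcal V^*_\omega$ for $\omega\in\mathcal D$.

## 3 Embedding Coordination Tasks in RMDPs

A *coordination task* has a set of links, a finite set of *names*, a finite set of *moves*, and a condition. The condition says whether an object is *satisfied*, given the names and moves of that object and of its linked objects. Different objects may share a name. The task is *solvable* on a world if, for every assignment of names, some assignment of moves satisfies all objects.

**Example 3.1 (Guard duty)** *Each guard has one buddy and picks the day shift or the night shift. A guard is satisfied if the buddy picks the other shift. This task is solvable exactly on unions of even rings, so very small worlds reveal its failure.* ∎

Given a task and a number $p\in(0,1)$, we define a deterministic RMDP. Each object has a *Name*, which never changes, and a *Phase*. Its action consists of a move and a choice between *Go* and *Settle*. Moves are available in all phases. The table gives the dynamics and a subfunction $\mathcal V^\circ$ that depends only on *Phase*.

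| Phase | Case | Reward | Next phase | $\mathcal V^\circ$ |
|---|---|---|---|---|
| *Home* | *Go* | $0$ | *Field* | $\gamma^2$ |
| *Home* | *Settle* | $p\gamma^2$ | *Done* | $\gamma^2$ |
| *Field* | satisfied | $0$ | *Won* | $\gamma$ |
| *Field* | not satisfied | $0$ | *Done* | $\gamma$ |
| *Won* | any | $1$ | *Done* | $1$ |
| *Done* | any | $0$ | *Done* | $0$ |

**Lemma 3.2** *In this RMDP:*

1. *$\mathcal V^\circ$ satisfies the constraints of (1) in every world. It is exact on a world if and only if the task is solvable there.*
2. *If the task is solvable on some world of $\mathcal D$, then $\mathcal V^\circ$ is the unique solution of (1).*
3. *Suppose that all $n$ objects start at Home, with names for which no assignment of moves satisfies more than $m$ objects. Then every greedy plan for $\mathcal V^\circ$ earns at most $\gamma^2m$, and the optimal return lies between $p\gamma^2n$ and $\gamma^2n$.*

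**Proof:** By the table, each object's term in the backup is at most $\mathcal V^\circ(s_o)$. Equality holds for all objects exactly when those at *Home* choose *Go* and those in the *Field* are satisfied. Since all objects may be in the *Field* at once, this proves part 1.

For part 2, let $\mathcal V$ be feasible. In the solvable world, put every object in the same local state $\sigma$. The inequality $\mathcal V_\omega\ge\mathcal V_\omega^*=\mathcal V^\circ_\omega$ gives $\mathcal V(\sigma)\ge\mathcal V^\circ(\sigma)$. Since $\alpha>0$, every feasible $\mathcal V\neq\mathcal V^\circ$ has a strictly larger objective.

For part 3, the choice between *Go* and *Settle* affects only the object's own term in the backup. A greedy plan therefore sends everyone to the *Field*, and at most $m$ objects are paid at time 2. Settling at once earns $p\gamma^2n$. The upper bound follows from $\mathcal V^*_\omega\le\mathcal V^\circ_\omega$. ∎

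## 4 Generalizing to Larger Worlds

### 4.1 The lower bound

Think of $g$ as a proposed rule for choosing the training size. It is a program that reads the description of an RMDP and, if it halts, returns a positive integer.

**Theorem 4.1** *Fix rational $\gamma,\eta\in(0,1)$. There is an algorithm that, given a program $g$, outputs an RMDP $\mathcal R$ of the form in Sec. 3 with the following properties. If $g(\mathcal R)$ halts with output $G$, then:*

1. *$\mathcal V^\circ$ is exact on every world with at most $G$ objects.*
2. *$\mathcal V^\circ$ is the unique solution of (1) whenever $\mathcal D$ contains a world with at most $G$ objects. This includes the LP over all worlds.*
3. *For every sufficiently large $n$, there is a world with $n$ objects in which every greedy plan for $\mathcal V^\circ$ has expected return at most $\eta\gamma^2n$, while the optimum is at least $(1-\eta)\gamma^2n$. Here all objects start at Home, with independent uniformly random names.*

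*If $g(\mathcal R)$ does not halt, then $\mathcal V^\circ$ is exact on every world.*

**Proof:** See Appendix A. ∎

The numbers of links, names and moves depend on $g$ and $\eta$, and are very large. The value function always has four parameters, rewards lie in $[0,1]$, and all reward is collected within three steps.

The main difficulty is that objects observe states and actions, not identities. An object cannot check that its links fit together with those of its neighbors, and yet part 1 must hold however badly they fit.

We handle this with *permits*. An object whose surroundings look correct must collect $K$ permits from its neighbors. Each neighbor issues at most one permit for each distinct picture that others have of its surroundings. In a perfectly consistent world all these pictures agree, so at most a $1/K$ fraction of the objects can collect enough. We prove that in a small world the pictures are always diverse enough for all such objects to do so.

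### 4.2 The size of the training worlds

Taking programs $g$ that ignore their input, we see that no algorithm distinguishes value functions that are exact on all worlds from those that fail as in part 3.

We can also identify the worst-case training size. Fix a universal programming language in which applying a fixed algorithm to a program costs a constant number of extra bits. Let $\mathrm{BB}(b)$, the busy beaver function, be the largest integer printed by a halting program of at most $b$ bits. Consider the pairs $(\mathcal R,\mathcal V)$, with rational data, that such programs print. Let $F(b)$ be the least $N$ such that, for all these pairs, exactness on worlds with at most $N$ objects implies exactness on all worlds.

**Corollary 4.2** *For some constant $c$ and all large $b$,*
$$\mathrm{BB}(b-c)\le F(b)\le \mathrm{BB}(b+c).$$

**Proof:** For the lower bound, apply Theorem 4.1 to a program that prints $\mathrm{BB}(b-c)$. For the upper bound, exactness on a given world is decidable. If a pair is inexact somewhere, a program with $c$ extra bits can search the worlds in order of size and print the size of the first failure. ∎

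### 4.3 Two links

If we accept a smaller loss, two links are enough.

**Theorem 4.3** *Fix a rational $\gamma\in(0,1)$. There is an algorithm that, given $g$, outputs a rational $\delta>0$ and an RMDP $\mathcal R$ of the form in Sec. 3 with two links. If $g(\mathcal R,\delta)$ halts with output $G$, then parts 1 and 2 of Theorem 4.1 hold, and in some world and starting state every greedy plan for $\mathcal V^\circ$ loses at least $\gamma^2\delta/2$ per object.*

**Proof:** See Appendix B. ∎

Thus, even in link graphs of degree four, no computable function of the model and the desired accuracy is a sufficient training size.

## 5 Enriching the Value Function

GKGK improve their approximation in two ways: subfunctions may depend on related objects, and classes may be split into subclasses. We now show that the local versions of both leave our examples intact.

Call a value function *$d$-local* if it has the form $\sum_o\phi(o)$, where $\phi(o)$ is any fixed function of:

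- the states of the objects reached from $o$ by chains of at most $d$ links, followed in either direction;
- which of these chains end at the same object.

This covers every scope of radius $d$, together with subclasses defined by any features within that radius.

**Theorem 5.1** *In the RMDPs of Theorems 4.1 and 4.3, suppose that $d\ge1$ and $G\ge4(2l+1)^{2d}$. Then every $d$-local value function that is exact on all worlds with at most $G$ objects agrees with $\mathcal V^\circ$ on every world. It therefore has the same greedy plans.*

**Proof:** The difference between the two value functions is a $d$-local sum $\Delta(\omega)=\sum_o\psi(o)$, which vanishes on worlds with at most $G$ objects. Fix a world $\omega$ and the states of its objects. A *switch* exchanges $x.L$ and $y.L$, for one link $L$ and two objects $x,y$. Let $\omega'$ be the resulting world. We claim that $\Delta(\omega')=\Delta(\omega)$.

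Let $Z=\{x,y,x.L,y.L\}$. Distances to $Z$ are the same in both worlds. Let $U$ consist of the objects within distance $2d$ of $Z$, so that $|U|\le G$. Let $\omega_U$ be a completion of $U$, and let $\omega'_U$ be its image under the same switch.

The links added in the completion touch only objects at distance $2d$ from $Z$. Hence the objects within distance $d$ of $Z$ are the same in all four worlds, and only their terms can be changed by the switch. Their chains of length at most $d$ stay in $U$. Therefore
$$\Delta(\omega')-\Delta(\omega)=\Delta(\omega'_U)-\Delta(\omega_U)=0.$$

A sequence of switches turns every link into the identity. The resulting world is a union of one-object worlds, so there $\Delta=0$. ∎

Since $g$ reads $\mathcal R$, the radius $d$ can be any computable function of the model.

Local decision rules fail for a simpler reason. Every neighborhood of radius $d$ occurs in some world with at most $G$ objects, and there *Go* is the only optimal choice at *Home*. A rule of radius $d$ for this choice that is optimal on the training worlds must therefore always say *Go*.

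## 6 When Small Worlds Suffice

The next two results hold for all RMDPs and value functions of Sec. 2, including those with stochastic dynamics.

### 6.1 One link

**Proposition 6.1** *Suppose that $l=1$ and that there are $D$ local state-action pairs. If $\mathcal V$ is exact on all worlds with at most $2^{D^2}$ objects, then it is exact on all worlds.*

**Proof:** It suffices to consider rings. Write $\mathcal V_\omega-\mathcal Q_\omega=\sum_o c(x_o,x_{o.L})$, where $x_o=(s_o,a_o)$. Regard $c$ as edge weights on the complete directed graph, with loops, on the $D$ pairs.

Exactness on rings of length at most $D$ shows that this graph has no negative cycle. Shortest-path distances then give a potential $h$ such that $c'(x,y)=c(x,y)+h(x)-h(y)\ge0$. Replacing $c$ by $c'$ does not change the sum around a ring.

For a local state $\sigma$, define a Boolean matrix by setting $M_\sigma[x,y]=1$ exactly when $x$ has state $\sigma$ and $c'(x,y)=0$. The Bellman equation holds at the ring state $(\sigma_1,\dots,\sigma_n)$ if and only if the Boolean product $M_{\sigma_1}\cdots M_{\sigma_n}$ has a 1 on its diagonal. If $n>2^{D^2}$, two nonempty prefixes have the same product. Deleting the factors between them gives a shorter ring with the same product, and the claim follows by induction. ∎

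### 6.2 Low treewidth

**Proposition 6.2** *Suppose that $\mathcal V$ is exact on all worlds with at most $N$ objects, and let $W=\max_\sigma\mathcal V(\sigma)-\min_\sigma\mathcal V(\sigma)$. In a world whose link graph has treewidth at most $w$, the loss per object of every greedy plan is at most*
$$\frac{2\gamma W(l+1)(w+1)}{(1-\gamma)N}.$$

**Proof:** Let the world have $n$ objects, and root a tree decomposition. While more than $N$ objects remain, choose a lowest node whose subtree contains more than $N$ remaining objects. Mark the remaining objects in its bag, and remove all objects of that subtree. This marks at most $(w+1)n/N$ objects, and the unmarked objects form components of size at most $N$.

Replace each component by a completion, and make each marked object a one-object world. Then $\mathcal V$ is exact on the new world. At most $(l+1)(w+1)n/N$ objects have had an outgoing link changed, so every backup changes by at most
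$$\beta=\gamma W(l+1)(w+1)n/N.$$
The Bellman residual in the original world is thus at most $\beta$. By contraction, both the optimal value and the value of a greedy plan are within $\beta/(1-\gamma)$ of $\mathcal V_\omega$. ∎

## 7 Discussion and Conclusions

We have shown that the guarantee sought by GKGK cannot be extended from typical worlds to all larger worlds, for any computable training size. This does not conflict with their sampling theorem: in our examples the sampled LP returns the same function as the full LP once it has seen one small world. Some assumption about the target world is needed. Low treewidth, which GKGK use to make computation efficient, is also enough to justify generalization from exact solutions.

Training on small instances is common to many approaches to generalized planning [18; 15], and several limits on it are known. Verification over all system sizes is undecidable for concurrent programs [1] and for plans with loops [14], although small instances suffice for some one-dimensional problems [8]. Those lower bounds simulate a machine over an unboundedly long execution. Ours uses three steps of local interaction, and the failure affects nearly every object.

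In learning theory, Yehudai *et al.* [17] trace failures of size generalization to local patterns that are missing from the training data. In Theorem 5.1 none are missing. Uncomputable generalization thresholds also appear in [4; 16], for formal languages and abstract hypothesis classes. Here the hypothesis is a linear function with four parameters.

The closest work concerns graph limits. Csóka [5] proved an undecidability result for neighborhood statistics without a computable gap. The gap comes from [2; 3], whose theorem we use as a black box, and a version with a fixed gap appears in [19]. Lyons, Terlov and Vidnyánszky [12] deduced from it that there is no computable regularity bound for bounded-degree graphs. These results concern the frequency of patterns, as measured by an observer who can see when two paths meet. Our contribution is the passage to tasks that are perfectly solvable on all small worlds and almost entirely unsolvable on a large one, with each object seeing only its direct neighbors.

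Several techniques are borrowed. Counting extensions of patches goes back to Morse and Hedlund [13]. Using Hall's theorem to turn expansion into exclusive assignments is standard for paradoxical decompositions [6]. A machine that examines its own test appears in [9]. Proposition 6.1 adapts a standard argument for max-plus automata (see [11]), and Proposition 6.2 uses the separator method [10].

Our examples are worst-case constructions, and say nothing against the reported experiments. We leave open whether a fixed loss per object can be forced with a fixed number of links and single-object subfunctions.

## References

[1] K. R. Apt and D. Kozen. Limits for automatic verification of finite-state concurrent systems. *Information Processing Letters*, 22, 1986.

[2] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

[3] L. Bowen, M. Chapman, and T. Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.

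[4] T. Chen, T. Ma, and Z. Li. Non-asymptotic length generalization. In *ICML*, 2025.

[5] E. Csóka. An undecidability result on limits of sparse graphs. arXiv:1108.4995.

[6] W. Deuber, M. Simonovits, and V. T. Sós. A note on paradoxical metric spaces. *Studia Sci. Math. Hungar.*, 30, 1995.

[7] C. Guestrin, D. Koller, C. Gearhart, and N. Kanodia. Generalizing plans to new environments in relational MDPs. In *IJCAI*, 2003.

[8] Y. Hu and H. Levesque. A correctness result for reasoning about one-dimensional planning problems. In *KR*, 2010.

[9] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen. MIP\* = RE. arXiv:2001.04383.

[10] R. Lipton and R. Tarjan. Applications of a planar separator theorem. *SIAM J. Computing*, 9, 1980.

[11] S. Lombardy and J. Mairesse. Series which are both max-plus and min-plus rational are unambiguous. *RAIRO Theoretical Informatics and Applications*, 40, 2006.

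[12] C. Lyons, G. Terlov, and Z. Vidnyánszky. The ineffectiveness of the regularity lemma for bounded degree graphs. arXiv:2505.06215.

[13] M. Morse and G. Hedlund. Symbolic dynamics. *American J. of Mathematics*, 60, 1938.

[14] S. Srivastava, N. Immerman, and S. Zilberstein. Applicability conditions for plans with loops: Computability results and algorithms. *Artificial Intelligence*, 191–192, 2012.

[15] S. Ståhlberg, B. Bonet, and H. Geffner. Learning general optimal policies with graph neural networks: Expressive power, transparency, and limits. In *ICAPS*, 2022.

[16] C. Yang, Z. Li, S. Ben-David, and N. Srebro. Hierarchical domain generalization. arXiv:2607.16528.

[17] G. Yehudai, E. Fetaya, E. Meirom, G. Chechik, and H. Maron. From local structures to size generalization in graph neural networks. In *ICML*, 2021.

[18] S. Yoon, A. Fern, and R. Givan. Inductive policy selection for first-order MDPs. In *UAI*, 2002.

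[19] The uncomputability of quantum capacity. arXiv:2612.19998, Appendix B.

## A Proof of Theorem 4.1

**Notation:**

- $S$ is a finite nonempty set of generators. A *letter* is a generator or its inverse.
- $B_t$ is the set of reduced words of length at most $t$ in the free group on $S$. The empty word is $1$, and products are taken in the group.
- An *$S$-set* is a finite nonempty set with one permutation for each generator. We write $x\cdot u$ for the image of the point $x$ under the word $u$.
- A *test* is a triple $(S,r,\mathcal A)$, where $r\ge1$ and $\mathcal A$ is a set of equivalence relations on $B_r$.
- A point $x$ *passes* if the relation $\{(w,w'):x\cdot w=x\cdot w'\}$ belongs to $\mathcal A$.
- An $S$-set is *perfect* if all its points pass.
- A test is *$\lambda$-sound up to $N$* if, in every $S$-set with at most $N$ points, at most a fraction $1-\lambda$ of the points pass.

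**Theorem A.1 (Bowen, Chapman, Lubotzky and Vidick [2; 3])** *There is an algorithm that maps a Turing machine $M$ to a test and a rational $\lambda\in(0,1]$ with the following properties. If $M$ halts, there is a perfect $S$-set. If $M$ does not halt, the test is $\lambda$-sound up to every $N$.*

This combines Theorems 1.13 and 7.3 of [2] with Theorem 1.1 of [3]; see also Theorem 8 of [12] and the paragraph following it. In those papers a test is a distribution over finitely many checks, each depending on which words from a finite list fix $x$. We let $x$ pass if it passes every check of positive probability. This preserves perfect solutions and cannot increase the acceptance probability.

### A.1 The task

Fix a test, a number $\lambda\in(0,1]$ and an integer $K\ge2$. Let $\theta=\lambda/(3|B_r|)$, let $J$ be the least integer with $(1+\theta)^J\ge K$, and let $\rho=Jr$.

Call an array $(z_u)_{u\in B_{2\rho}}$, with entries in any set, *valid* if:

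- **(V1)** for all $u,v,w\in B_\rho$, if $z_u=z_v$ then $z_{uw}=z_{vw}$;
- **(V2)** for all $u\in B_\rho$, the relation $\{(w,w'):z_{uw}=z_{uw'}\}$ on $B_r$ belongs to $\mathcal A$.

Validity depends only on which entries are equal.

The task has one link $L_u$ for each $u\in B_{2\rho}$, so $l=|B_{2\rho}|$. In a general world these links are unrelated permutations. In particular, $L_1$ need not be the identity.

There are $Kl^2$ names. A move consists of one of $(2l+1)^4$ *colors* and a *table*. A table is a function that maps each array of colors indexed by $B_\rho$ to a word in $B_\rho$.

For $u\in B_\rho$, object $o$ *holds a permit at $u$* if the table of $o.L_u$ returns $u$ on the array
$$\big(\mathrm{color}(o.L_{uw})\big)_{w\in B_\rho}.$$

Object $o$ is satisfied if at least one of the following holds:

- **(S1)** the array $(\mathrm{name}(o.L_u))_{u\in B_{2\rho}}$ is not valid;
- **(S2)** two of the objects $o.L_u$ have the same name but different colors;
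- **(S3)** $o$ holds permits at $K$ or more words.

Each condition depends only on the names and moves of directly linked objects, as required.

### A.2 A world where coordination fails

**Lemma A.2** *Let $X$ be a perfect $S$-set with $n$ points, and make it a world by setting $o.L_u=o\cdot u$. Choose names independently and uniformly. Then the maximum number of simultaneously satisfied objects has expectation at most $2n/K$.*

**Proof:** The array $(o\cdot u)_u$ satisfies (V1) because $X$ is an $S$-set, and (V2) because $X$ is perfect. If the distinct objects in this array have distinct names, then neither (S1) nor (S2) can hold at $o$. That proviso fails with probability at most $l^2/(Kl^2)=1/K$.

Now fix any moves and any object $q$. For every pair $(o,u)$ with $o\cdot u=q$, the table of $q$ is applied to the same array $(\mathrm{color}(q\cdot w))_w$. It returns a single word $u$, which determines $o=q\cdot u^{-1}$. So there are at most $n$ permits in total, and at most $n/K$ objects satisfy (S3). ∎

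### A.3 Coordination succeeds in small worlds

For $u\in B_\rho$ and $0\le h\le\rho$, define the *patch*
$$\tau_h(o,u)=(o.L_{uw})_{w\in B_h}.$$
This is an array of objects, and two patches are equal when they are equal as arrays. The *center* of the patch is its entry at $w=1$, namely $o.L_u$.

**Lemma A.3 (Expansion)** *Let $U$ be a set of objects in any world, such that the array $(o.L_u)_{u\in B_{2\rho}}$ is valid for every $o\in U$. If the test is $\lambda$-sound up to $K|U|$, then*
$$\big|\{\tau_\rho(o,u):o\in U,\ u\in B_\rho\}\big|\ \ge\ K|U|.$$

**Proof:** Suppose not. We will build a small $S$-set, whose points are patches, in which too many points pass.

*Choosing a scale.* For $0\le t,h\le\rho$, let
$$Y(t,h)=\{\tau_h(o,u):o\in U,\ u\in B_t\}.$$
Its size is nondecreasing in $t$, by inclusion. It is nondecreasing in $h$, because restriction maps $Y(t,h+1)$ onto $Y(t,h)$.

Since $L_1$ is one-to-one, $|Y(0,0)|=|U|$. By assumption, $|Y(\rho,\rho)|<K|U|\le(1+\theta)^J|U|$. So some $t\in\{0,r,\dots,\rho-r\}$ satisfies
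$$|Y(t+r,t+r)|\le(1+\theta)\,|Y(t,t)|.$$
Put $Y_0=Y(t,t)$, $Y=Y(t+r,t)$ and $Y^+=Y(t+r,t+1)$. Then
$$Y_0\subseteq Y,\qquad |Y|\le|Y^+|\le(1+\theta)|Y_0|,\qquad |Y|<K|U|.\tag{2}$$

*Rigid patches.* For $y\in Y$, let $e(y)\ge1$ be the number of members of $Y^+$ that restrict to $y$. Call $y$ *rigid* if $e(y)=1$. The number of members of $Y^+$ whose restriction is not rigid is
$$\sum_{y:\,e(y)\ge2}e(y)\ \le\ 2\sum_{y\in Y}(e(y)-1)\ =\ 2(|Y^+|-|Y|)\ \le\ 2\theta|Y_0|.\tag{3}$$

For a letter $c$, the array $\tau_{t+1}(o,u)$ determines $\tau_t(o,uc)$, since the entry of the latter at $w$ is the entry of the former at $cw$. This gives the following fact.

$(\ast)$ Let $o\in U$ and $u,uc\in B_{t+r}$. If $y=\tau_t(o,u)$ is rigid, then $\tau_t(o,uc)$ is determined by $y$ and $c$, independently of the pair $(o,u)$ that represents $y$.

*The $S$-set.* For a generator $c\in S$, consider all pairs
$$\big(\tau_t(o,u),\ \tau_t(o,uc)\big)$$
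with $o\in U$, with $u,uc\in B_{t+r}$, and with both patches rigid. By $(\ast)$, applied to $c$ and to $c^{-1}$, each member of such a pair determines the other. The pairs thus form a partial injection of $Y$. Extend it to a permutation in any way. Doing this for every generator makes $Y$ an $S$-set.

*Good points pass.* For each $y\in Y_0$, fix a representation $y=\tau_t(o,u)$ with $o\in U$ and $u\in B_t$. Call $y$ *good* if $\tau_t(o,uw)$ is rigid for every $w\in B_r$. For a good $y$, induction on the length of $w$ gives
$$y\cdot w=\tau_t(o,uw)\qquad\text{for all }w\in B_r.$$
All the words $uw$ lie in $B_\rho$. By (V1), two of these patches are equal exactly when their centers are equal. By (V2), $y$ passes.

*Most points are good.* If $y\in Y_0$ is not good, choose a shortest $w\in B_r$ for which $\tau_t(o,uw)$ is not rigid, and let $z=\tau_{t+1}(o,uw)\in Y^+$. We claim that the pair $(w,z)$ determines $y$.

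If $w=1$, then $y$ is the restriction of $z$. Otherwise write $w=w'c$ in reduced form. Then $z$ determines $\tau_t(o,uw')$. By the minimality of $w$, the patches at all prefixes of $w'$ are rigid. Applying $(\ast)$ backward along $w'$ recovers $y$, which proves the claim.

By (3), at most $2\theta|B_r||Y_0|$ points of $Y_0$ are not good. By (2), the fraction of points of $Y$ that pass is therefore at least
$$\frac{1-2\theta|B_r|}{1+\theta}\ \ge\ 1-2\theta|B_r|-\theta\ >\ 1-3\theta|B_r|\ =\ 1-\lambda.$$
Since $|Y|<K|U|$, this contradicts soundness. ∎

**Lemma A.4** *If the test is $\lambda$-sound up to $KG$, then the task is solvable on every world with at most $G$ objects.*

**Proof:** Fix such a world and any names. Color the objects greedily so that distinct objects at distance at most 4 have different colors. This needs at most $(2l+1)^4$ colors.

Let $U$ be the set of objects that satisfy neither (S1) nor (S2). For $o\in U$, distinct linked objects have different colors, and hence different names. The array $(o.L_u)_u$ thus has the same equalities as its array of names, and so it is valid.

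Lemma A.3 now applies to every subset of $U$. Apply Hall's marriage theorem to $K$ copies of each object of $U$. It assigns to each $o\in U$ a set of $K$ patches of the form $\tau_\rho(o,u)$, with no patch assigned twice. For each assigned patch, fix a word $u$ that represents it for its owner. The $K$ words of one owner are distinct, because its patches are distinct.

For each assigned patch $\tau_\rho(o,u)$, set the table of its center to return $u$ on the color array of that patch. Fill in all other table entries arbitrarily.

These instructions do not conflict. Every entry of a patch with center $q$ is within distance 2 of $q$. Two different patches with center $q$ therefore have, at some index, distinct objects at distance at most 4, and so they have different color arrays.

Every object of $U$ now satisfies (S3), and every other object satisfies (S1) or (S2). ∎

### A.4 Conclusion of the proof

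Let $K=\lceil3/\eta\rceil$. For a machine $M$, let $\mathcal R_M$ be the RMDP obtained by applying Theorem A.1, then Sec. A.1, and then Sec. 3 with $p=1-\eta$. It is computable from $M$.

By Kleene's recursion theorem, we can compute from $g$ a machine $M$ that does the following:

1. It computes its own test, its own $\lambda$, and $\mathcal R_M$.
2. It runs $g$ on $\mathcal R_M$, obtaining $G$.
3. It checks, by exhaustive search, whether the test is $\lambda$-sound up to $KG$. If so it halts, and otherwise it loops forever.

We output $\mathcal R=\mathcal R_M$. This does not require running $M$ or $g$.

If $g(\mathcal R)$ does not halt, neither does $M$. The test is then sound up to every size, and Lemmas A.4 and 3.2 show that $\mathcal V^\circ$ is exact on every world.

Suppose that $g(\mathcal R)$ halts with output $G$. If $M$ did not halt, its test would be sound up to every size, so the check in step 3 would succeed and $M$ would halt. Hence $M$ halts. This has two consequences: the test is $\lambda$-sound up to $KG$, and there is a perfect $S$-set $X$. The first, with Lemmas A.4 and 3.2, gives parts 1 and 2.

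For part 3, let $n\ge K|X|$. Take $\lfloor n/|X|\rfloor$ disjoint copies of $X$, which again form a perfect $S$-set, and make them a world as in Lemma A.2. Add fewer than $|X|\le n/K$ one-object worlds to reach $n$ objects. The maximum number of satisfied objects has expectation at most $3n/K\le\eta n$. Part 3 of Lemma 3.2 completes the proof. ∎

## B Proof of Theorem 4.3

Start from the task of Sec. A.1 with $K=4$, which we call the *old task*, and number its links $0,\dots,l-1$. The *new task* has the same names and two links, $a$ and $b$. Old link $i$ is represented by the word $w_i=b^iab^{-i}$, which has length less than $2l$.

A new move of $o$ is a function $f_o$ that assigns a name and an old move to each reduced word in $a,b$ of length at most $2l$. Call $o$ *consistent* if both of the following hold:

- the name in $f_o(1)$ is the true name of $o$;
- $f_o(cw)=f_{o\cdot c}(w)$ for $c\in\{a,b\}$, whenever both sides are defined.

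Object $o$ is satisfied if it is consistent and the entries $f_o(w_0),\dots,f_o(w_{l-1})$ meet the old condition.

*Small worlds.* In any two-link world, the words $w_i$ are permutations, so they define an old world on the same objects. Suppose that old moves $\mu$ satisfy all objects there. Then the new moves
$$f_o(w)=\big(\mathrm{name}(o\cdot w),\ \mu(o\cdot w)\big)$$
satisfy all objects in the new task. Solvability on all worlds with at most $G$ objects is therefore inherited.

*A bad world.* Let $X$ be a perfect $S$-set, viewed as an old world. By Lemma A.2, it has an assignment of names for which at most $|X|/2$ objects can be satisfied. On $X\times\mathbb Z_l$, let $b$ send $(x,i)$ to $(x,i+1)$, and let $a$ apply old link $i$ to the first coordinate of $(x,i)$. Give $(x,i)$ the name of $x$. On the layer $X\times\{0\}$, the word $w_i$ acts as old link $i$.

Fix any new moves, and let $v$ be the number of unsatisfied objects. Call $o$ *clean* if all objects within distance $2l$ of it are satisfied. At most $5^{2l}v$ objects are not clean.

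For a clean $o$, we have $f_o(w)=f_{o\cdot w}(1)$ for every word $w$ of length at most $2l$. To see this, remove the letters of $w$ one at a time from the left. A positive letter uses the consistency of the current object, and an inverse letter uses that of the next one. Moreover, $f_{o\cdot w}(1)$ contains the true name of $o\cdot w$.

Give each object $q$ of layer 0 the old move in $f_q(1)$. Then every clean object of that layer is satisfied in the old task, so at least $|X|/2$ objects are not clean. With $n=l|X|$, we obtain
$$v\ge\delta n,\qquad\text{where }\delta=\frac1{2l\cdot5^{2l}}.$$

*Conclusion.* Apply Sec. 3 to the new task with $p=1-\delta/2$. Both the resulting RMDP and $\delta$ are computable from the test and $\lambda$. The argument of Sec. A.4 therefore applies, with $K=4$ and with $g$ run on $(\mathcal R,\delta)$. If $g$ halts, it gives parts 1 and 2 and a perfect $S$-set $X$.

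In the bad world built from $X$, start all objects at *Home* with the names above. By Lemma 3.2, every greedy plan earns at most $(1-\delta)\gamma^2n$, while the optimum is at least $(1-\delta/2)\gamma^2n$. ∎
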